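# EQUILIBRIUM SELECTION WITH AND WITHOUT VISCOSITY: PSPACE-HARDNESS FOR ZERO-SUM MATRIX GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viscosity methods for a monotone equilibrium problem converge to a solution that can be described in advance. We show that without the viscosity term the selected solution is PSPACE-hard to approximate, even for two-player zero-sum matrix games. From a quantified Boolean formula and $\varepsilon>0$ we construct a rational payoff matrix, written in binary, and a set $S$ of rows. The limit strategy gives $S$ probability at most $\varepsilon$ if the formula is true, and at least $1-\varepsilon$ if it is false. One matrix serves the proximal point, extragradient and optimistic gradient methods, with step sizes in a prescribed range, from the uniform starting point and from all but an $\varepsilon$-fraction of all starting points. For the proximal point method with constant rational parameters the problem is PSPACE-complete. When that method is anchored with weights of order $1/(n\log^p n)$, its limit is computable in polynomial time for $0\le p\le1$ and PSPACE-hard to approximate for $p>1$.

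**Key Words and Phrases:** Equilibrium problem, viscosity approximation method, nonexpansive mapping, matrix game, equilibrium selection, PSPACE.

**2020 Mathematics Subject Classification:** 47H09, 47J25, 68Q17, 91A05.

## 1. Introduction

Consider a nonempty closed convex set $C$ in a real Hilbert space and a bifunction $\phi:C\times C\to\mathbb R$. We write $EP(\phi)$ for the set of points $z\in C$ with
$$\phi(z,z')\ge0\quad\text{for all }z'\in C.\tag{1.1}$$
We assume that $\phi$ vanishes on the diagonal, is monotone, is upper hemicontinuous in its first argument, and is convex and lower semicontinuous in its second. Then, for $r>0$, there is a unique point $\bar z=T_rz\in C$ such that $r\phi(\bar z,z')+\langle z'-\bar z,\bar z-z\rangle\ge0$ for all $z'\in C$. The resolvent $T_r$ is firmly nonexpansive, and its fixed point set is $EP(\phi)$ [2, 6].

Moudafi [16] introduced viscosity approximation to select a particular fixed point. His method was developed by Marino and Xu [15], Takahashi and Takahashi [24], and Ceng and Yao [4]. Razani and Yazdi [18] combined the resolvent with a contraction, a strongly positive operator and infinitely many nonexpansive mappings; see [23] for recent work in this direction. When the contraction is constant and the other mappings are the identity, their scheme is
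$$z_{n+1}=\alpha_nz_0+\beta_nz_n+(1-\alpha_n-\beta_n)\big((1-\gamma_n)z_n+\gamma_nT_{r_n}z_n\big).\tag{1.2}$$

**Theorem 1.1** [4, 18] *Let $EP(\phi)\neq\emptyset$ and $z_0\in C$. Let $\beta_n=\beta\in(0,1)$, $\gamma_n=\gamma\in(0,1)$ and $r_n=r>0$. If $0<\alpha_n\le1-\beta$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then (1.2) converges strongly to the metric projection $P_{EP(\phi)}z_0$.*

The basic example of (1.1) is a matrix game. Here $C$ is a product of two probability simplices, $z=(x,y)$, and the row player minimizes $x^TMy$. We put
$$Gz=(My,-M^Tx),\qquad\phi(z,z')=\langle Gz,z'-z\rangle=x'^TMy-x^TMy'.\tag{1.3}$$
Then $EP(\phi)$ is the polytope of Nash equilibria. For rational data, the limit in Theorem 1.1 can be computed exactly in polynomial time [13].

Viscosity is not needed for convergence in this example. With $\alpha_n=0$, (1.2) is the relaxed proximal point method [19]. Two explicit alternatives have the form
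$$\bar z_n=P_C(z_n-\eta_nG\hat z_n),\qquad z_{n+1}=P_C(z_n-\eta_nG\bar z_n).\tag{1.4}$$
The choice $\hat z_n=z_n$ gives the extragradient method [12]. The choice $\hat z_n=\bar z_{n-1}$, with $\bar z_{-1}=z_0$, gives Popov's method [17], also called optimistic gradient descent–ascent; see [25] for its linear convergence in matrix games. The convergence theorems for these methods do not identify the limit. Can the equilibrium that they select be predicted, at least roughly?

Prediction is known to be PSPACE-hard for some other algorithms. Goldberg, Papadimitriou and Savani [9] proved this for homotopy methods and the Lemke–Howson algorithm in general-sum games. Fearnley and Savani [8] proved it for Dantzig's simplex rule, and Chatziafratis, Roughgarden and Wang [5] for the trajectory of online gradient descent. Those processes can turn a small difference in the state into a large one. The proximal point method cannot, because it is nonexpansive. We know of no earlier hardness result for the equilibrium that it, or either method (1.4), selects in a zero-sum matrix game.

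In this paper, we prove that estimating the limiting probability of a set of rows within any constant below $1/2$ is PSPACE-hard. The error $1/2$ is trivially attainable. Payoffs are rational numbers written in binary, and step sizes lie in a prescribed range. The same game defeats all three methods from most starting points (Theorem 2.7). We also show that, on the scale $\alpha_n\asymp1/(n\log^pn)$, the condition $\sum\alpha_n=\infty$ separates a tractable limit from a PSPACE-hard one (Corollary 2.9).

The idea is to let the iteration carry out an interactive proof. Rotations with widely separated frequencies produce the verifier's challenges. The prover's messages are coordinates scaled so that they can follow earlier challenges but not later ones. If the formula is false, the prover cannot keep the constraints satisfied, and an output coordinate has to move.

The protocol is that of Lund, Fortnow, Karloff and Nisan [14] and Shamir [20], in Shen's form [21]. Proof systems have been used for PSPACE-hardness of approximation in [7] and for lower bounds on linear programs in [11]. The use of several periods to enumerate assignments appears in [1, 22].

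## 2. Main results

From now on $C$ and $\phi$ come from a matrix game. Thus $\phi$ is affine in each argument, $\phi(z,z')=-\phi(z',z)$, and $C$ has diameter at most $2$. Norms are Euclidean, $\|M\|$ is the operator norm, and $x(S)=\sum_{i\in S}x_i$. Deciding the truth of a closed quantified Boolean formula $\Psi$ is PSPACE-complete [22].

We use only one property of the methods.

**Definition 2.1** Let $0<\theta\le1/8$. A sequence $\{z_n\}\subset C$ is *$\theta$-regular* if there are $\bar z_n\in C$, $\eta_n\in[\theta,1/\theta]$ and $e_n\ge0$, with $e_0=0$, such that
$$\|z_{n+1}-z\|^2+e_{n+1}\le\|z_n-z\|^2+e_n+2\eta_n\phi(\bar z_n,z)-\theta\delta_n^2\tag{2.1}$$
for all $n\ge0$ and $z\in C$, where $\delta_n^2=\|\bar z_n-z_n\|^2+\|z_{n+1}-z_n\|^2$.

**Lemma 2.2** *A $\theta$-regular sequence converges to some $z_\infty\in EP(\phi)$. For all $n$ and all $z^*\in EP(\phi)$,*
$$\|z_\infty-z^*\|^2\le\|z_n-z^*\|^2+e_n.$$

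*Proof.* Since $\phi(\bar z_n,z^*)\le0$, the quantity $\|z_n-z^*\|^2+e_n$ is nonincreasing and $\delta_n\to0$. Hence $e_{n+1}-e_n\to0$. By (2.1), $\liminf\phi(\bar z_n,z)\ge0$ for every $z\in C$, so all cluster points are equilibria. If $z^*$ and $z^{**}$ are cluster points, then $\|z_n-z^*\|^2-\|z_n-z^{**}\|^2$ converges, which forces $z^*=z^{**}$. The stated inequality follows from the monotonicity above. $\square$

**Lemma 2.3** *The following sequences are $\theta$-regular:*

*(i) scheme (1.2) with $\alpha_n=0$, if $\mu_n=(1-\beta_n)\gamma_n\in[2\theta,1]$ and $\mu_nr_n\in[\theta,1/\theta]$;*

*(ii) both methods (1.4), if $\|M\|\le1$ and $\eta_n\in[\theta,1/4]$.*

*Proof.* (i) For $\bar z_n=T_{r_n}z_n$, the definition of the resolvent gives
$$\|\bar z_n-z\|^2\le\|z_n-z\|^2+2r_n\phi(\bar z_n,z)-\|\bar z_n-z_n\|^2.$$
Since $z_{n+1}=(1-\mu_n)z_n+\mu_n\bar z_n$, convexity gives (2.1) with $\eta_n=\mu_nr_n$ and $e_n=0$.

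(ii) Put $a_n=\|\bar z_n-z_n\|$, $b_n=\|z_{n+1}-\bar z_n\|$ and $b_{-1}=0$. Adding the two projection inequalities gives
$$\|z_{n+1}-z\|^2\le\|z_n-z\|^2+2\eta_n\phi(\bar z_n,z)-a_n^2-b_n^2+2\eta_n\langle G\bar z_n-G\hat z_n,\bar z_n-z_{n+1}\rangle.$$
For either choice of $\hat z_n$, the last term is at most $\frac12(a_n+b_{n-1})b_n\le\frac14(a_n^2+b_{n-1}^2+2b_n^2)$. Take $e_n=b_{n-1}^2/4$ and use $\delta_n^2\le3a_n^2+2b_n^2$. $\square$

**Lemma 2.4** [3, Theorem 3.1] *Let $\mathcal K$ be a polyhedron with normal cones $N_{\mathcal K}$, let $\mathcal G$ be an affine map with skew-symmetric linear part, and let $U_0\in\mathcal K$. There is a unique Lipschitz curve $U:[0,\infty)\to\mathcal K$ with $U(0)=U_0$ and $-U'-\mathcal GU\in N_{\mathcal K}(U)$ almost everywhere. Its Lipschitz constant is at most $\|\mathcal GU_0\|$.*

By skew-symmetry, every Lipschitz curve $Y$ in $\mathcal K$ satisfies
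$$\tfrac12\tfrac{d}{dt}\|U-Y\|^2\le-\langle Y'+\mathcal GY,U-Y\rangle\quad\text{a.e.}\tag{2.2}$$
The normal vector in Lemma 2.4 is a nonnegative combination of gradients of active constraints. By Carathéodory's theorem, we may choose these *multipliers* measurably and so that the gradients used at each time are linearly independent.

Next we express the protocol of [20, 21] by linear inequalities. Let the coordinates of $w\in\mathbb R^D$ be divided into possibly empty blocks $w_0,\dots,w_d$. A *strategy* is a map $\omega:\{0,1\}^d\to[0,1]^D$ whose block $\omega_k$ depends only on the first $k$ bits.

**Lemma 2.5** *From $\Psi$ one can construct in polynomial time such a division, a coordinate $w_*$ of $w_0$, affine functions $g_1,\dots,g_m$ on $\mathbb R^d\times\mathbb R^D$ with integer coefficients, and an integer $L\ge\max\{4,d,D,m\}$. The integer $L$ is polynomially bounded in $|\Psi|$ and bounds the sum of the absolute values of the coefficients of each $g_i$. Moreover:*

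*(i) $g_i(b,0)\le0$ for all $i$ and all $b\in[0,1]^d$;*

*(ii) if $\Psi$ is true, some strategy has $\omega_*=1$ and $g_i(\xi,\omega(\xi))\le0$ for all $i,\xi$;*

*(iii) if $\Psi$ is false and $\sigma\ge0$, every strategy with $g_i(\xi,\omega(\xi))\le\sigma$ for all $i,\xi$ has $\omega_*\le L\sigma$.*

*Proof.* We may assume that $\Psi$ is a quantified conjunction of clauses, each containing at most three literals in distinct variables. Consider these operations on a polynomial $P$ over a field, where $P^0,P^1$ denote its restrictions to $X_i=0,1$:

- multiplication by the multilinear polynomial of a clause;
- quantification of $X_i$, giving $P^0P^1$ for $\forall$ and $1-(1-P^0)(1-P^1)$ for $\exists$;
- linearization in $X_i$, giving $(1-X_i)P^0+X_iP^1$.

Start from $1$, multiply by all clauses, and then apply the quantifiers from the inside out. After each of these steps, linearize in every variable. Number the resulting polynomials backwards as $P_J=1,\dots,P_0$. Each has degree at most $2$ in each variable, and $P_0$ is the truth value of $\Psi$. The number $J$ does not depend on the field. We use a field $\mathbb F$ of size $2^\ell\in[4J,8J)$.

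For each $j$ there are an index $i_j$, a set $E_j$ of at most three indices, and an explicit function $\Gamma_j$ such that
$$P_{j-1}(X)=\Gamma_j(X|_{E_j},q).$$
Here $q$ is the univariate polynomial obtained from $P_j(X)$ by leaving coordinate $i_j$ free.

Let $d=J\ell$, and read $\xi\in\{0,1\}^d$ as a list of challenges $\chi_1,\dots,\chi_J\in\mathbb F$. Put $X^0=0$, and obtain $X^j$ from $X^{j-1}$ by replacing coordinate $i_j$ with $\chi_j$. Let $q_j$ be the above polynomial $q$ at $X=X^{j-1}$. It depends only on $\chi_1,\dots,\chi_{j-1}$, and $q_j(\chi_j)=P_j(X^j)$.

The vector $w$ has two kinds of coordinates. For $0\le j\le J$ and $c\in\mathbb F$, a coordinate $Y_{j,c}$ lies in block $j\ell$. For $1\le j\le J$ and each polynomial $q$ of degree at most $2$, a coordinate $V_{j,q}$ lies in block $(j-1)\ell$. Put $w_*=Y_{0,1}$. The inequalities $g_i\le0$ are
$$Y_{j-1,c}\le\sum_{q:\ \Gamma_j(a,q)=c}V_{j,q}+\operatorname{ham}(X^{j-1}|_{E_j},a),\tag{2.3}$$
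$$\sum_{q:\ q(\chi)=c}V_{j,q}\le Y_{j,c}+\operatorname{ham}(\chi_j,\chi),\tag{2.4}$$
for all $1\le j\le J$, $c,\chi\in\mathbb F$ and $a\in\mathbb F^{E_j}$, together with $Y_{J,c}\le0$ for $c\ne1$. Here ham is the Hamming distance between binary codes. It is affine in the bits and nonnegative on $[0,1]^d$, which proves (i). The system has polynomial size.

For (ii), let $Y_{j,c}$ be the indicator of $c=P_j(X^j)$, and let $V_{j,q}$ be the indicator of $q=q_j$.

For (iii), consider the masses on incorrect messages,
$$\bar Y_j=\sum_{c\ne P_j(X^j)}Y_{j,c},\qquad\bar V_j=\sum_{q\ne q_j}V_{j,q}.$$
Since $P_0=0$, we have $\bar Y_0\ge\omega_*$. We choose the challenges one at a time. Once $\chi_1,\dots,\chi_{j-1}$ are fixed, so are $q_j$ and all $V_{j,q}$. Summing (2.3) over the incorrect $c$, with $a=X^{j-1}|_{E_j}$, gives $\bar V_j\ge\bar Y_{j-1}-|\mathbb F|\sigma$.

Each $q\ne q_j$ agrees with $q_j$ at no more than two points. By averaging, some $\chi_j$ satisfies
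$$\sum_{q:\ q(\chi_j)\ne q_j(\chi_j)}V_{j,q}\ge(1-2/|\mathbb F|)\bar V_j.$$
For this choice, (2.4) gives $\bar Y_j\ge(1-2/|\mathbb F|)\bar V_j-|\mathbb F|\sigma$. Finally, $\bar Y_J\le|\mathbb F|\sigma$ and $(1-2/|\mathbb F|)^J\ge1/2$. Hence $\omega_*\le2(2J+1)|\mathbb F|\sigma$, and it remains to take $L$ large enough. $\square$

We now build a bilinear flow from these inequalities. Let $R\ge24L^2$ be a power of $2$, and put
$$B=R^{d+2},\qquad Q=B^4,\qquad\rho=\frac{\sqrt{(R-4)(R-5)}}{R^2}\in\Big[\frac1{2R},\frac1R\Big].$$
The variables are $u=(b,\zeta,\tau,s)\in\mathbb R^d\times\mathbb R^D\times\mathbb R\times\mathbb R$ and $v\in\mathbb R^d$. We abbreviate
$$w_k=B^{2k+1}\zeta_k\qquad(0\le k\le d).$$
Distances are measured in $\zeta$, not in $w$. The pairs $(b_j,v_j)$ produce the challenges, $\tau$ is a timer, and $s$ is the output. Let $K$ be the polytope of all $u$ such that
$$b\in[0,1]^d,\qquad w\in[0,1]^D,\qquad\tau\ge0,\qquad0\le s/\rho\le1,\tag{2.5}$$
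$$b_1-w_*-s/\rho\le\tau,\qquad g_i(b,w)\le\tau\quad(1\le i\le m),\tag{2.6}$$
$$\pm(b_j-\tfrac12)+\tau-3L\le0\quad(1\le j\le d).\tag{2.7}$$
Note that $0\in K$. Define
$$\Phi(u,v)=\sum_{j=1}^dQ^j(b_j-\tfrac12)v_j-\frac\tau R,\qquad\mathcal G=(\nabla_u\Phi,-\nabla_v\Phi).$$
Let $U(t)=(u(t),v(t))$ be the curve of Lemma 2.4 in $K\times\mathbb R^d$ with $U(0)=0$. It is $Q^d$-Lipschitz.

**Lemma 2.6** *We have $|v_j(t)|\le L\min\{1,Q^dt\}$ for all $j,t$. There are a time $t_*\in[1,Q^{3d+3}]$ and a point $u^*=(\frac12\mathbf 1,\zeta^*,3L,s^*)\in K$ such that*
$$\|U(t_*)-(u^*,0)\|\le R^{-2}.$$
*If $\Psi$ is true, then $s^*/\rho\le1/R$. If $\Psi$ is false, then $s^*/\rho\ge1-11L^2/R$.*

*Proof.* We repeatedly use the fact that a Lipschitz function has derivative zero almost everywhere on each of its level sets.

*Step 1: the rotations are almost undisturbed.* Put $T=R(3L-1)$ and
$$b_j^\circ(t)=\tfrac12(1-\cos Q^jt),\qquad v_j^\circ(t)=-\tfrac12\sin Q^jt.$$
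By Lemma 2.5(i), the curve $U^\circ=(b^\circ,0,t/R,\rho;v^\circ)$ is feasible on $[0,T]$. It satisfies $(U^\circ)'+\mathcal GU^\circ=0$, so (2.2) gives
$$\|U(t)-U^\circ(t)\|\le\rho\qquad(0\le t\le T).\tag{2.8}$$
In particular, (2.7) is inactive on $[0,T]$. If $\lambda(t)$ is the sum of the multipliers of (2.6), then $\tau'\ge1/R+\lambda$ there. By (2.8),
$$\int_0^T\lambda(t)\,dt\le\rho\le1/R.\tag{2.9}$$
Also, $s$ is nondecreasing, since the only constraint that can decrease it is $s\le\rho$. Put $\zeta^*=\zeta(T)$ and $s^*=s(T)$.

*Step 2: true formulas.* Take the strategy of Lemma 2.5(ii). Let $W(b)$ be the expectation of $\omega(\xi)$ when the bits $\xi_j$ are independent with means $b_j$. Then $W_*=1$ and $g_i(b,W(b))\le0$. Hence the curve
$$Y=\big(b^\circ,\ (B^{-2k-1}W_k(b^\circ))_k,\ t/R,\ 0;\ v^\circ\big)$$
is feasible on $[0,T]$. Only the $\zeta$-components of $Y'+\mathcal GY$ are nonzero.

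The block $W_k$ depends only on $b_1,\dots,b_k$, and the partial derivatives of its coordinates are bounded by $1$. So each coordinate of $W_k(b^\circ(t))$ has speed at most $Q^k$. Since $B^{-4k-2}Q^k=B^{-2}$ and $w,W\in[0,1]^D$, the right side of (2.2) is at most $L/B^2$. Also $\|Y(0)\|^2\le L/B^2$. Therefore
$$(s^*)^2\le\frac{L(1+2T)}{B^2}\le\frac{6L^2R}{R^6}\le\frac1{4R^4}\le\frac{\rho^2}{R^2}.$$

*Step 3: false formulas.* The bounds $0\le w\le1$ can only stop a coordinate of $w$. Thus (2.9) bounds the total variation of $w_k$ in the $\ell_1$ norm:
$$\operatorname{Var}(w_k;[0,1])\le LB^2Q^k/R.\tag{2.10}$$
We extract a strategy from the curve. For digits $n_1,\dots,n_d\in\{0,\dots,Q/R-1\}$, bits $\xi\in\{0,1\}^d$ and $0\le k<d$, put
$$t(\xi)=2\pi\sum_{j=1}^d\Big(n_j+\frac{\xi_j}2\Big)Q^{-j},$$
$$t^k(\xi)=2\pi\Big[\sum_{j=1}^k\Big(n_j+\frac{\xi_j}2\Big)Q^{-j}+n_{k+1}Q^{-k-1}\Big].$$
The interval $I_k=[t^k(\xi),t^k(\xi)+2\pi Q^{-k-1})$ contains $t(\xi)$ and lies in $[0,4\pi/R]\subset[0,1]$.

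The base-$Q$ digits of $t^k(\xi)/(2\pi)$ are
$$n_1,\quad n_2+\xi_1Q/2,\quad\dots,\quad n_{k+1}+\xi_kQ/2.$$
So, for fixed $k$, different tuples $(n_1,\dots,n_{k+1},\xi_1,\dots,\xi_k)$ give disjoint intervals $I_k$. By (2.10), the average of
$$\sum_{k<d}\ \sum_{\xi_1,\dots,\xi_k}\operatorname{Var}(w_k;I_k)$$
over all choices of digits is at most
$$\sum_{k<d}\Big(\frac RQ\Big)^{k+1}\frac{LB^2Q^k}R=\sum_{k<d}\frac{LR^k}{B^2}\le\frac1R.$$
Fix digits for which this sum of variations is at most $1/R$. Define $\omega_k(\xi)=w_k(t^k(\xi))$ for $k<d$, and $\omega_d(\xi)=w_d(t(\xi))$. This is a strategy, and each coordinate of $\omega(\xi)$ is within $1/R$ of the corresponding coordinate of $w(t(\xi))$.

Modulo $1$, the number $Q^jt(\xi)/(2\pi)$ lies in $\xi_j/2+[0,2/R]$. With (2.8), this gives $|b_j(t(\xi))-\xi_j|\le8/R$. Also $\tau\le2/R$ on $[0,1]$. By (2.6), $g_i(\xi,\omega(\xi))\le10L/R$ for all $i,\xi$. Lemma 2.5(iii) now yields $\omega_*\le10L^2/R$. The first inequality of (2.6), at a time $t(\xi)$ with $\xi_1=1$, gives
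$$\frac{s^*}\rho\ge1-\frac8R-\frac{10L^2+1}R-\frac2R\ge1-\frac{11L^2}R.$$

*Step 4: the timer stops the rotations.* Under (2.5), the left sides of (2.6) are at most $L$. Hence $u^*\in K$. Put $U^*=(u^*,0)$. By (2.8), $\|U(T)-U^*\|\le\rho+\sqrt{1+d/4}\le L$. By (2.2),
$$\tfrac12\tfrac d{dt}\|U-U^*\|^2\le-(3L-\tau)/R\le0.$$
Together with (2.8) and the Lipschitz bound, this proves the estimate for $v_j$. It also gives $\tau\ge2L$ for $t\ge T$. So (2.6) is inactive, and $\zeta$ and $s$ remain constant. Moreover, $\int_T^\infty(3L-\tau)\,dt\le RL^2/2$.

Let $\delta=Q^{-d-1}$. If $3L-\tau$ exceeds $\delta$ somewhere in a unit interval, its integral over that interval is at least $\delta^2/(4Q^d)$. Hence $3L-\tau\le\delta$ throughout some unit interval $I\subset[T,Q^{3d+3}]$.

On $I$ we have $|b_j-\frac12|\le\delta$, so only (2.7) acts on $b$ and $\tau$. The equation for $\tau$ shows that the multipliers of (2.7) have total integral at most $1/R+\delta$ over $I$. The equation for $b_j$ then gives $Q^j|\int_Iv_j|\le1/R+3\delta\le1$. Since $|v_j'|\le Q^j\delta\le1/Q$, we obtain $|v_j|\le2/Q$ on $I$. Thus any $t_*\in I$ satisfies $\|U(t_*)-U^*\|\le4L/Q\le R^{-2}$. $\square$

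We can now prove the main theorem.

**Theorem 2.7** *Let $\Psi$ be a closed quantified Boolean formula, and let $\varepsilon\le1/4$ and $\theta\le1/8$ be reciprocals of positive integers. In time polynomial in $|\Psi|$, $1/\varepsilon$ and $\log(1/\theta)$, one can construct a rational $N\times N$ matrix $M$ with $\|M\|\le1$, where $N$ does not depend on $\theta$, and a set $S$ of rows with the following property. Every $\theta$-regular sequence with*
$$\|z_0\|\le\frac1{\varepsilon\sqrt N}\tag{2.11}$$
*converges to an equilibrium $(x_\infty,y_\infty)$ such that*
$$x_\infty(S)\le\varepsilon\ \text{ if }\Psi\text{ is true},\qquad x_\infty(S)\ge1-\varepsilon\ \text{ if }\Psi\text{ is false}.$$
*Condition (2.11) holds for the pair of uniform strategies, and on a subset of $C$ of relative volume at least $1-\varepsilon$.*

*Proof.* The uniform pair has squared norm $2/N$, and the mean of $\|z\|^2$ over $C$ is $4/(N+1)$. So the last assertion follows from Markov's inequality.

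Let $R$ be the least power of $2$ with $R\ge24L^2/\varepsilon^4$. Put $k=R^6$ and $N=R^7$. The matrix will contain a small parameter $h$. The notation $O(\cdot)$ hides factors that are independent of $h$ and of the sequence, and whose logarithms are bounded by a fixed polynomial in $|\Psi|$, $1/\varepsilon$ and $\log(1/\theta)$.

*Step 1: the rows.* Divide the rows into sets $S_1,S_2,S,S'$ of sizes $3k,k,k,(R-5)k$, and put
$$f_0=-\frac{\mathbf 1_{S_1}}{6k}-\frac{\mathbf 1_{S_2}}{2k}.$$
The entries of $f_0$ sum to $-1$, and $\|f_0\|^2=1/(3k)$. Hence the vectors $\mathbf 1_{\{i\}}+f_0$, $i\in S_1$, are orthonormal and have zero sum. Assign a different one to each coordinate of $(b,\zeta,\tau)$. To $s$ assign
$$\frac{R^2}{\rho N}\big((R-5)\mathbf 1_S-\mathbf 1_{S'}\big),$$
which has zero sum and, by the choice of $\rho$, norm $1$. Let $F$ be the matrix with these orthonormal columns, and let $x^\circ$ be the uniform strategy. Define
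$$x[u]=x^\circ+R^{-2}Fu,\qquad u[x]=R^2F^Tx.$$
Then $u[x[u]]=u$. If $u$ satisfies (2.5) and $\tau\le4L$, then $x[u]$ is a probability vector. Indeed, its entries on $S_1\cup S_2$ are at least $1/N-3L/(kR^2)>0$, and its entries on $S'$ equal $(1-s/\rho)/N$. Also
$$x[u](S)=\frac1R+\Big(1-\frac5R\Big)\frac s\rho.\tag{2.12}$$

*Step 2: the columns and the payoff.* Write the at most $8L$ inequalities (2.5)–(2.7) as $\psi_i(u)\le0$, and reserve one *constraint column* for each. Reserve also $d$ groups of four *clock columns*. Let $y^c$ be uniform on the clock columns, and let $y^\circ$ be uniform on the remaining, at least $N/2$, unreserved columns.

Let $\tilde F$ be the $N\times d$ matrix whose $j$-th column equals $\frac12(1,1,-1,-1)$ on the $j$-th group and vanishes elsewhere. Put $v[y]=R^2\tilde F^Ty$, and define $M$ by
$$\tilde\Phi(x,y)=\Phi(u[x],v[y])+R^4Q^d\langle y^c-y^\circ,y\rangle,$$
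$$x^TMy=\kappa\Big(\sum_iy_i\psi_i(u[x])+h\tilde\Phi(x,y)\Big),\tag{2.13}$$
where the sum runs over the constraint columns. The right side is affine in $x$ and in $y$ separately, so its values at the vertices define $M$. They are rational, because $s$ occurs only through $s/\rho$. Choose a rational $\kappa\in(0,1]$ with $1/\kappa=O(1)$ so that $\|M\|\le1$ for all $h\le1$.

Put $a(t)=\min\{1,Q^dt\}$ and define $Z(t)=(x(t),y(t))$ by
$$x(t)=x[u(t)],\qquad y(t)=(1-a(t))y^\circ+a(t)y^c+R^{-2}\tilde Fv(t).$$
The bound on $v_j$ in Lemma 2.6 shows that $Z(t)\in C$. The curve $Z$ is $O(1)$-Lipschitz, and $\|Z(0)\|^2\le3/N$.

*Step 3: the iterates follow $Z$.* For $\bar z=(\bar x,\bar y)\in C$, put
$$A(\bar z,t)=\tilde\Phi(\bar x,y(t))-\tilde\Phi(x(t),\bar y),\qquad\nu(\bar z)=\max\{0,\max_i\psi_i(u[\bar x])\}.$$
The normal vector of the flow has norm $O(1)$. By linear independence and Cramer's rule, its multipliers $\lambda_i$ have sum at most some $\Lambda=O(1)$. With $\bar U=(\bar u,\bar v)=(u[\bar x],v[\bar y])$, the flow equation gives
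$$\langle U',U-\bar U\rangle=\Phi(\bar u,v)-\Phi(u,\bar v)+\sum_i\lambda_i\psi_i(\bar u).$$
Furthermore,
$$a'(t)\langle y^c-y^\circ,y(t)-\bar y\rangle\le Q^d\langle y^c-y^\circ,y(t)-\bar y\rangle.$$
This is an equality while $a<1$. Afterwards the left side vanishes, and $y(t)$ maximizes $\langle y^c-y^\circ,\cdot\rangle$ over the simplex. Combining these facts,
$$\tfrac12\tfrac d{dt}\|Z(t)-\bar z\|^2\le R^{-4}\big(A(\bar z,t)+\Lambda\nu(\bar z)\big).\tag{2.14}$$

Let $\{z_n\}$ be $\theta$-regular. Put $t_0=0$, $t_{n+1}=t_n+R^4\kappa h\eta_n$ and
$$D_n=2\kappa h\eta_n\big(A(\bar z_n,t_{n+1})+\Lambda\nu(\bar z_n)\big).$$
Integrate (2.14) over $[t_n,t_{n+1}]$ with $\bar z=\bar z_n$, and then replace $\bar z_n$ by $z_n$ on the left. Since $Z(t_{n+1})-Z(t_n)=O(h)$, we obtain
$$\|z_n-Z(t_{n+1})\|^2\le\|z_n-Z(t_n)\|^2+D_n+O(h^2+h\delta_n).\tag{2.15}$$

We cancel $D_n$ by a suitable test point in (2.1). Since $u(t)\in K$ and $y(t)$ vanishes on the constraint columns, (2.13) gives
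$$\phi(\bar z_n,Z(t))\le-\kappa hA(\bar z_n,t).$$
Let $y^\dagger$ be the pure strategy of a most violated constraint at $u[\bar x_n]$, or $y^c$ if none is violated. Since $u[x^\circ]=0\in K$, the point $z^\dagger=(x^\circ,y^\dagger)$ satisfies
$$\phi(\bar z_n,z^\dagger)\le-\kappa\nu(\bar z_n)+O(h).$$
For $h\le1/\Lambda$, take $z=(1-\Lambda h)Z(t_{n+1})+\Lambda hz^\dagger$ in (2.1). Then $2\eta_n\phi(\bar z_n,z)\le-D_n+O(h^2)$ and $z-Z(t_{n+1})=O(h)$. Hence
$$\|z_{n+1}-Z(t_{n+1})\|^2+e_{n+1}\le\|z_n-Z(t_{n+1})\|^2+e_n-D_n-\theta\delta_n^2+O(h^2+h\delta_n).$$
Add (2.15) and use $O(h\delta_n)-\theta\delta_n^2\le O(h^2)$. It follows that $\|z_n-Z(t_n)\|^2+e_n$ increases by at most $O(h^2)$ in each step. The first index $n$ with $t_n\ge t_*$ is $O(1/h)$. For this index, (2.11) gives
$$\big(\|z_n-Z(t_*)\|^2+e_n\big)^{1/2}\le\frac2{\varepsilon\sqrt N}+O(\sqrt h).\tag{2.16}$$

*Step 4: an exact equilibrium near $Z(t_*)$.* Put $c=R^4Q^d/(4d)$ and assume $hc\le1$. Let $x^*=x[u]$, where $u$ is $u^*$ with $\tau$ increased to $3L+hc$. Let $y^*$ consist of $(1-h/R)y^c$ together with mass $h/(2R)$ on each of the two columns of (2.7) with $j=1$.

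We have $v[y^*]=0$. In $x^TMy^*$ the terms containing $b_1$ and $\tau$ cancel, so every row is a best response to $y^*$. Against $x^*$, all clock columns and all columns of (2.7) pay $\kappa h(c-\tau/R)$, and no column pays more. Thus $z^*=(x^*,y^*)$ is an equilibrium.

By Lemma 2.6, $\|Z(t_*)-z^*\|\le R^{-4}+O(h)$. Lemma 2.2, inequality (2.16) and $\sqrt{|S|}=R^3$ now give
$$|x_\infty(S)-x^*(S)|\le\frac2{\varepsilon\sqrt R}+\frac1R+O(\sqrt h).$$
This is at most $\varepsilon/2$ if $h=2^{-P}$ for a sufficiently large fixed polynomial $P$ in $|\Psi|$, $1/\varepsilon$ and $\lceil\log(1/\theta)\rceil$. By (2.12) and Lemma 2.6, $x^*(S)\le2/R\le\varepsilon/2$ if $\Psi$ is true, and $x^*(S)\ge1-12L^2/R\ge1-\varepsilon/2$ if $\Psi$ is false. All entries of $M$ have polynomial binary length, so the construction takes polynomial time. $\square$

Two corollaries compare the methods with and without viscosity.

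**Corollary 2.8** *Fix one of the methods in Lemma 2.3, with constant rational parameters and the uniform starting point. Given a rational matrix $M$ with $\|M\|\le1$ and a set $S$ of rows, it is PSPACE-hard to estimate $x_\infty(S)$ within any fixed error below $1/2$. For the relaxed proximal point method, distinguishing $x_\infty(S)\le1/4$ from $x_\infty(S)\ge3/4$ is PSPACE-complete.*

*Proof.* Hardness follows from Theorem 2.7. For membership, note that $EP(\phi)$ is defined within $C$ by the linear inequalities $\phi(z,z')\ge0$, where $z'$ runs over the vertices of $C$. The point $T_rz$ violates them by at most $2\|T_rz-z\|/r$.

By Hoffman's theorem [10], the distance to a nonempty polyhedron is at most a constant times the largest violation of its inequalities. By Cramer's rule, the constant has polynomial binary length for rational data. Hence
$$\operatorname{dist}(z,EP(\phi))\le\Lambda\|T_rz-z\|,$$
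with $\log\Lambda$ polynomial in the input size. By (2.1), each step multiplies the squared distance to $EP(\phi)$ by at most $1-\theta/\Lambda^2$. By Lemma 2.2, $\|z_\infty-z_n\|\le2\operatorname{dist}(z_n,EP(\phi))$. So exponentially many steps suffice.

The iteration is nonexpansive, so rounding errors only add, and polynomially many bits suffice. Finally, $T_rz$ can be approximated in polynomial space by iterating the contraction
$$z'\mapsto P_C\Big(z'-\frac{rGz'+z'-z}{1+r^2}\Big).\qquad\square$$

**Corollary 2.9** *Fix rational $\beta,\gamma\in(0,1)$ and $r>0$, and a real $p\ge0$. Apply (1.2) with these constant parameters to a rational matrix game, starting from the uniform pair, with*
$$\alpha_n=\frac{1-\beta}{(n+3)\log^p(n+3)}.$$
*The sequence converges to an equilibrium. If $p\le1$, the limit can be computed exactly in polynomial time. If $p>1$, estimating $x_\infty(S)$ within any fixed error below $1/2$ is PSPACE-hard.*

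*Proof.* For $p\le1$, use Theorem 1.1 and [13]. Let $p>1$, and let $V$ be the nonexpansive map obtained from (1.2) by setting $\alpha_n=0$. Then
$$z_{n+1}=Vz_n+\alpha_n(z_0-z_n'),\qquad z_n'=(1-\gamma)z_n+\gamma T_rz_n.$$
Thus $\|z_{n+j}-V^jz_n\|\le2\sum_{i\ge n}\alpha_i$. Every orbit of $V$ converges to an equilibrium, and hence so does $\{z_n\}$.

Since $\|T_rz-z\|\le2r\|M\|$ on $C$, induction gives $\|z_n'-z_0\|\le2(n+1)r\|M\|$. Therefore, for every $n_0$,
$$\sup_n\|z_n-V^nz_0\|\le2(n_0+1)^2r\|M\|+2\sum_{n>n_0}\alpha_n.\tag{2.17}$$
Take $N$ from Theorem 2.7. Choose $n_0$, of polynomial binary length, so that the last term is at most $\varepsilon/(2N)$. Then choose a rational $c>0$, also of polynomial binary length, with $2(n_0+1)^2rc\le\varepsilon/(2N)$.

The resolvent of $cM$ with parameter $r$ is the resolvent of $M$ with parameter $cr$. Apply Theorem 2.7 with $\theta$ small enough for this parameter; this does not change $N$. For the game $cM$, (2.17) shows that viscosity changes $x_\infty(S)$ by at most $\varepsilon$. $\square$

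**Remark 2.10** The entries of $M$ have very different magnitudes. The two outcomes in Theorem 2.7 are an inverse polynomial apart in the Euclidean norm, and repeated rows turn this into a probability gap close to $1$. We do not prove hardness for bounded integer payoffs, for constant Euclidean accuracy, or for multiplicative weights methods. Membership in PSPACE is proved only for the relaxed proximal point method, because the rounding argument uses nonexpansiveness.

## 3. Numerical Test

The following example, computed exactly, shows the effect of viscosity on the selected equilibrium.

**Example 3.1** Let
$$M=\begin{pmatrix}0&1\\0&-1\end{pmatrix}.$$
Write $a$ for the probability of the first row and $b$ for that of the second column. The equilibria are the pairs $(a,0)$ with $0\le a\le\frac12$. From the uniform start, scheme (1.2) under the assumptions of Theorem 1.1 converges to $(\frac12,0)$ for every $r>0$.

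The resolvent $(a^+,b^+)=T_r(a,b)$ is determined by
$$a^+=P_{[0,1]}(a-rb^+),\qquad b^+=P_{[0,1]}\big(b+r(a^+-\tfrac12)\big).$$
The proximal point iterates $z_{n+1}=T_rz_n$ are as follows.

| $n$ | $r=1$ | $r=1/2$ |
|---|---|---|
| 0 | $(1/2,\ 1/2)$ | $(1/2,\ 1/2)$ |
| 1 | $(1/4,\ 1/4)$ | $(3/10,\ 2/5)$ |
| 2 | $(1/4,\ 0)$ | $(9/50,\ 6/25)$ |
| 3 | $(1/4,\ 0)$ | $(37/250,\ 8/125)$ |
| $\ge4$ | $(1/4,\ 0)$ | $(37/250,\ 0)$ |

Without viscosity the iterates rotate about $(\frac12,0)$ until a constraint stops them, and the limit records where this happened. In Theorem 2.7, many such rotations and contacts make the limit record the truth value of $\Psi$.
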